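# Keeping the Order: The Cost of Tracking a Furthest Point Traversal over Distributed Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The furthest point algorithm for $k$-center lists its centers in an order, and every prefix of that order is a good clustering. We ask what it costs to keep such an order while points of a general metric space are inserted at $m$ remote sites. Each center need only be within a fixed factor $\beta>1$ of being furthest, which gives a $2\beta$-approximation for every number of clusters up to $k$.

Let $\theta=\log_\beta\frac1{\beta-1}$, and let $\Delta$ be the ratio of the largest distance to the smallest. We give a deterministic protocol that sends $O(mk^{\lfloor\theta\rfloor+2}\log\Delta)$ messages. This is optimal, even among randomized protocols with point-to-point messages of any size, when $\beta<1.754$ and $\theta$ is not an integer, and when $\beta>2$. For $\beta=1+\varepsilon$ the exponent of $k$ is therefore about $\frac1\varepsilon\ln\frac1\varepsilon$, although a single clustering of the same accuracy can be tracked at cost linear in $k$. For every $\beta<2$, communication is superlinear in $k$, and a one-pass algorithm that stores points as indivisible items must keep a constant fraction of its input. For the remaining values of $\beta$, our communication bounds differ by at most a factor $O(k)$.

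## 1 Introduction

A monitoring system rarely knows in advance how many clusters it will be asked for. On static data this is no obstacle. Gonzalez's algorithm [7] repeatedly picks the point furthest from those already picked, and its first $j$ picks are a 2-approximate $j$-center solution for every $j$. One list answers all the queries, and raising $j$ never moves a center.

Cormode, Muthukrishnan and Zhuang [4] introduced continuous clustering of distributed streams, and pointed to this prefix property as a way to vary the number of clusters. Their algorithms suggest two ways to keep the list current.

1. *Rerun the furthest point algorithm whenever a new point is far from all $k$ centers (Global-FP).* This test does not protect the shorter prefixes. The sites must store all their points, and no communication bound is given. Section 5.3 shows that the number of reruns can be linear in the input size.

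2. *Track one clustering by parallel guessing (Global-PG), and order its centers by the furthest point rule.* This needs little space and $O(mk\log\Delta)$ messages. But two errors add, and the guarantee for a prefix weakens from $2+\varepsilon$ to $4+\varepsilon$.

This leads to our question: *what does it cost to track the furthest point order itself, to a given accuracy?*

**Motivating Example.** A base station ranks locations for deploying devices, and crews work down the list until supplies run out. Each location should be nearly the worst-served one when its turn comes, and the list should stay correct as sensors report new demand. □

**Our Contributions.** All results concern insertions in general metric spaces, with $\beta$ fixed and $k,\Delta$ large.

1. We give a protocol with $O(mk^{\lfloor\theta\rfloor+2}\log\Delta)$ messages. To our knowledge, it is the first bound for $\beta\le2$ that does not grow with the number of points.

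2. We prove a matching lower bound whenever $\theta>\frac12$ is not an integer. The optimal exponent takes every value $2,3,4,\dots$ as $\beta$ decreases, with jumps at the roots of $\beta^a(\beta-1)=1$ for $a=1,2,\dots$

3. We show that $\beta=2$ is a sharp threshold both for communication linear in $k$ and for storing a sublinear number of points.

4. Without the greedy rule, and with only two nested solutions required, we find the exact threshold for storing a sublinear number of points.

**Outline.** Section 2 gives the model and prior work. Section 3 constructs streams on which every approximate traversal must change often. Section 4 gives the protocol and the lower bounds. Section 5 gives extensions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Model

We use the model of [4]. Points arrive at $m$ sites, and the same point may arrive more than once. A coordinator must always hold an answer for the set $P$ of points seen so far. A party acts only when it receives a point or a message. Messages are delivered at once and have one recipient, so a broadcast costs $m$. Our protocol sends at most one point and $O(1)$ numbers per message. Our communication lower bounds allow messages of any size, between any two parties.

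For space bounds we consider *point-storing* algorithms. These evaluate distances only between points they currently hold, and output only such points. They may keep unlimited other information. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$.

### 2.2 Prior Work on Furthest Point Orders

Furthest point orders are also called greedy permutations. Fast static constructions are known in doubling metrics [9, 3], and in graph and Euclidean metrics [5]. Our definition of approximation is that of [3]. We borrow the idea of building the order from nets at decreasing scales, as in [5], and that of running the furthest point rule on a cover, as in [4, 14]. Kozma [10] showed that no ordering can guarantee a factor below 2 for all prefixes, even offline.

For a single value of $k$, streaming algorithms achieve factor 8 [1] and factor $2+\varepsilon$ [8, 13] in small space. Static distributed $k$-center needs $\Omega(mk)$ bits [2]. Work on consistent clustering [12] counts changes of centers. The closest such result, by Łącki et al. [11], maintains a ranking whose prefixes are 24-approximate, with constant recourse per update. These works do not maintain a near-greedy order on a stream. Our step from forced changes to a factor $m$ in communication follows a familiar pattern in distributed tracking, for example [15].

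## 3 Centralized Traversals

For a sequence $C=(c_1,\dots,c_s)$ of distinct points of $P$, let $C_j$ be its first $\min(j,s)$ points. Its *radius* is $r(C)=\max_{p\in P}d(p,C)$. Let $D_j$ be the least $D$ such that $P$ splits into at most $j$ parts of diameter at most $D$.

**Definition 1.** *$C$ is a $\beta$-traversal if $\beta\, d(c_{j+1},C_j)\ge r(C_j)$ for $1\le j<s$. It is* valid *if also $r(C)\le\beta D_k$. The tracking problem is to hold a valid $\beta$-traversal of length at most $k$ at all times.*

**Lemma 1.** *A $\beta$-traversal of length greater than $j$ has $r(C_j)\le\beta D_j$.*

*Proof.* Radii of prefixes do not increase, so $c_1,\dots,c_{j+1}$ are pairwise at distance at least $r(C_j)/\beta$. Any partition into $j$ parts puts two of them together. □

A valid traversal thus has $r(C_j)\le\beta D_j$ for all $j\le k$. Since $D_j$ is at most twice the optimal radius, each $C_j$ is a $2\beta$-approximation for both the radius and the diameter objective. Our lower bounds hold for valid traversals of any length.

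### 3.1 Forcing a Point

Fix $\gamma$ with $\beta<\gamma<2$. A *gadget* consists of a graph with edge lengths at least 1, an arrival order on its vertices, a set of *inner* vertices, and a number $H\ge\gamma$. Its *width* is the least number of cliques of unit edges that cover its vertices. We require width at most $(k-1)/2$.

To turn a gadget into a stream, take two copies. Join every inner vertex of one copy to every inner vertex of the other by an edge of length $H$. Distances are shortest path lengths in the final graph, truncated at $\gamma H$. The two copies of each vertex arrive consecutively. We also allow an earlier *background* set of diameter at most 1, at distance $\gamma H$ from all these points.

At all times $D_k\le1$, so a valid traversal ends with radius at most $\beta$. A path that leaves a copy and returns has length at least $2H>\gamma H$, so it can be ignored.

A vertex $z$ is *forced* if, just after its two copies arrive, every valid traversal contains one of them.

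The second copy deals with the free choice of $c_1$. Given a traversal, let the *main* copy be the one that does not contain the first inner point chosen, or either copy if none is chosen. Then:

$(\ast)$ *Whenever an inner point of the main copy is chosen, it is within $H$ of an earlier center.*

Below, named vertices belong to the main copy.

### 3.2 The Counter Gadget

Our first gadget works like an $L$-digit counter. An arrival in one layer spoils the centers of the next layer, which then have to be supplied afresh.

Let $L\ge3$ satisfy $\beta^{L-2}(\beta-1)<1$. Choose $\gamma>\beta$ with $\gamma^{L-2}(\gamma-1)\le1$, and put $h_\ell=\gamma^{L+1-\ell}$. Then $\gamma^2\le\gamma+1$, so $\gamma<2$ and

$$h_\ell\le h_{\ell+1}+1\quad(2\le\ell\le L),\qquad h_\ell\le2h_{\ell+2}+1\quad(1\le\ell<L),\qquad h_1\le h_2+h_3. \tag{1}$$

Indeed, $h_\ell-h_{\ell+1}=(\gamma-1)\gamma^{L-\ell}$, and $h_\ell-2h_{\ell+2}=(\gamma^2-2)\gamma^{L-1-\ell}\le(\gamma-1)\gamma^{L-1-\ell}$.

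For $1\le\ell\le L$, *layer* $\ell$ consists of the words of length $\ell$ over $\{1,\dots,q\}$, together with an *anchor* $o_\ell$ if $\ell\le L-2$. The anchors arrive first. The words follow in dictionary order, each before its extensions.

A word is *live* from its arrival until the next arrival in a layer of smaller index, and *dead* afterwards. Anchors are always live. The live words of a layer have distinct last letters. There are three kinds of edges.

- Two words of the same layer $\ell\ge2$ with the same last letter are joined by a unit edge.
- The anchor $o_\ell$ is joined to every vertex of layers $\ell+2,\dots,L$ by an edge of length $h_{\ell+2}$.
- When a word of layer $\ell<L$ arrives, it is joined, by edges of length $h_{\ell+2}$, to all earlier words of layer $\ell+1$ that are not already adjacent to a live word of layer $\ell$.

Layers $2,\dots,L$ are inner, and $H=h_2$. The width is at most $L(q+1)$.

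**Lemma 2.** *Let $p$ be live in layer $\ell$. Let $c\ne p$ be a point that has arrived and is live in layer $\ell$, or lies in a layer of smaller index, or lies outside the main copy. Then $d(p,c)\ge h_\ell$.*

*Proof.* The background is at distance $h_1$. The other copy is at distance at least $h_2$, which suffices for $\ell\ge2$. For $\ell=1$, every edge at $p$ has length $h_3$, so the other copy is at distance at least $\min(h_1,h_2+h_3)=h_1$.

Now take a path from $p$ to $c$ inside the main copy. Every edge between layers $i<i'$ has length $h_{i+2}$. There are three cases.

*The path visits a layer of index at most $\ell-2$.* Then it has an edge of length at least $h_\ell$.

*Its smallest layer is $\ell-1$.* Then it has an edge of length $h_{\ell+1}$, and by (1) we are done unless this is its only edge. But the neighbors of $p$ in layer $\ell-1$ arrive after $p$, and none has arrived, since $p$ is live.

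*It stays in layers of index at least $\ell$.* Then $c$ is live in layer $\ell$. Edges within that layer do not connect $p$ to $c$, so the path leaves the layer and returns, using two edges of length $h_{\ell+2}$. By (1) we are done unless these are its only edges. But by construction, two simultaneously live vertices of layer $\ell$ have no common neighbor in a layer of larger index. □

**Theorem 1.** *All $q^L$ words of layer $L$ are forced.*

*Proof.* Let $z$ in layer $L$ have just arrived, and fix a valid traversal. Among the vertices present, let $A_\ell$ be the live vertices of layer $\ell$. Let $X_\ell$ consist of the dead words of layer $\ell$ and all vertices of layers of larger index. Thus $X_1$ is the set of inner vertices present, and $X_\ell\subseteq X_{\ell-1}$.

For $\ell\ge2$, every point of $X_\ell$ is within $h_{\ell+1}$ of $A_{\ell-1}$. For layers of index larger than $\ell$, the anchor $o_{\ell-1}$ shows this. For a dead word $y$ of layer $\ell$, let $x$ be the prefix of $z$ of length $\ell-1$. It is the latest arrival in layers $1,\dots,\ell-1$, so it came after $y$. Once $x$ had arrived, $y$ was adjacent to a live word of layer $\ell-1$, and that word is still live.

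We show by induction on $\ell$ that the traversal chooses all of $A_\ell$, and does so before choosing any point of $X_\ell$. Suppose that some $p\in A_\ell$ is unchosen and no point of $X_\ell$ has been chosen. By Lemma 2 the radius is at least $h_\ell\ge\gamma>\beta$. So the traversal continues, and its next point is at distance at least $h_\ell/\beta>h_{\ell+1}$ from the centers.

That point is not in $X_\ell$. For $\ell=1$ this follows from $(\ast)$. For $\ell\ge2$, the induction hypothesis says that a point of $X_\ell$ can only be chosen after all of $A_{\ell-1}$, and it is then within $h_{\ell+1}$ of a center.

This completes the induction. Since $z\in A_L$, it is chosen. □

### 3.3 The Chain Gadget

When $\beta$ is closer to 2, a single arrival cannot spoil many centers in this way. We use a chain of points that approaches them gradually.

Let $\beta<2$, and let $j\ge1$ satisfy $\beta(\beta-1)^{j+1}<1$. Choose $\gamma\in(\beta,2)$ with $\gamma(\gamma-1)^{j+1}<1$. Define $E_0=\gamma$ and

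$$E_{i+1}=\begin{cases}\max\{1,(\gamma-1)E_i\}&i<j,\\ \max\{1,\gamma E_i-1\}&i\ge j.\end{cases}$$

We have $E_j<1/(\gamma-1)$, and $1/(\gamma-1)$ is the repelling fixed point of $E\mapsto\gamma E-1$. So the sequence decreases strictly until it first equals 1, at some index $J$. For all $i<J$,

$$E_{i+1}+E_i\ge\gamma E_i,\qquad\text{and}\qquad E_{i+1}+1\ge\gamma E_i\ \text{ if } i\ge j. \tag{2}$$

Take a simple bipartite graph $G$ with sides $A,B$ of size $N$ and no cycle of length at most $2j$. The gadget is as follows.

- Each edge $ab$ of $G$ gives an inner vertex $y_{ab}$. Inner vertices with the same $b$ are joined by unit edges.
- Each $a\in A$ gives a *batch* $V_a=\{y_{ab}:ab\in G\}$ and a *chain* $x_{a,1},\dots,x_{a,J}$. The vertex $x_{a,i}$ is joined to all of $V_a$ by edges of length $E_i$.

The batches arrive in turn, each followed by its chain. We take $H=\gamma$. The width is at most $(J+1)N$.

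A *neighbor* of $a$ is an inner vertex outside $V_a$ that is joined to $V_a$ by a unit edge. At any moment of a traversal, the *depth* of $a$ is the largest $l$ such that $x_{a,l}$ has been chosen, or 0 if there is none.

**Lemma 3.** *Let $a$ have depth $l$ at some moment.*

*(i) If the next center is in $V_a$, the current radius is less than $\gamma E_l$.*

*(ii) Suppose that the chain of $a$ has arrived, $l<J$, and no point of $V_a$ has been chosen. Then the radius is at least $\gamma E_l$, unless $l<j$ and a neighbor of $a$ has been chosen.*

*Proof.* (i) The next center is within $E_l$ of $x_{a,l}$. If $l=0$, it is within $E_0$ of a center by $(\ast)$. So the radius is at most $\beta E_l$.

(ii) Suppose a center is at distance less than $\gamma E_l\le\gamma H$ from $x_{a,l+1}$. A shortest path to it starts with an edge of length $E_{l+1}$ into $V_a$. By (2), the rest has length less than $E_l<2$, so it is empty or a single edge shorter than $E_l$. The center is therefore in $V_a$, or is some $x_{a,i}$ with $i>l$, or is a neighbor of $a$. The first two cases are excluded. The third needs $E_{l+1}+1<\gamma E_l$, and so $l<j$. □

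**Theorem 2.** *Every inner vertex of the chain gadget is forced.*

*Proof.* Let $z=y_{a^*b}$ have just arrived, and suppose that a valid traversal omits it. The chain of $a^*$ has not arrived. So the only other points at distance less than $\gamma$ from $z$ are the points $y_{ab}$ with $a\ne a^*$, and one of them must be chosen. Let $y_{a_0b}$ be the first, and discard all later choices. Before each remaining choice, the radius is at least $\gamma$.

Say that $a$ is *opened* when the first point of $V_a$ is chosen, and let $l(a)$ be its depth at that moment. Lemma 3(i) gives $\gamma<\gamma E_{l(a)}$, so $l(a)<J$.

Let $a\ne a^*$ be opened. By both parts of Lemma 3, $l(a)<j$ and some neighbor of $a$ was chosen earlier. Let $y_{a'b'}$ be the first such neighbor, so that $ab'$ and $a'b'$ are edges of $G$.

Consider the moment just before $a'$ is opened. No point of $V_a$ and no neighbor of $a$ has been chosen, and the depth of $a$ is at most $l(a)$. By Lemma 3(ii) the radius is at least $\gamma E_{l(a)}$. By Lemma 3(i) it is less than $\gamma E_{l(a')}$. Hence $l(a')<l(a)$.

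Starting at $a_0$ and repeating the step $a\mapsto a'$, we must reach $a^*$ within $l(a_0)\le j-1$ steps. This gives a walk $b,a_0,\dots,a^*$ in $G$ of length at most $2j-1$. Each of its edges either avoids $a^*$ or corresponds to a chosen point, so the walk does not use the edge $a^*b$. Thus $G$ has a cycle of length at most $2j$, a contradiction. □

We can take $G$ with $\Omega(N^{1+1/(2j-1)})$ edges. For $j=1$, use $K_{N,N}$. For $j\ge2$, use the deletion method of Erdős [6]: keep each edge of $K_{N,N}$ with probability $cN^{1/(2j-1)-1}$, for a small constant $c$, and remove one edge from each short cycle.

## 4 Continuous Distributed Traversals

### 4.1 Maintaining the Order in Blocks

Let $L=\lfloor\theta\rfloor+2$. This is the least positive integer for which $\lambda=\beta^{L-1}(\beta-1)$ exceeds 1. Our algorithm divides the order into $L$ blocks, and repairs a block by appending to it.

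**Global Algorithm Based on Blocks (Block-FP).** Until $k+1$ distinct points have been seen, each new point is broadcast, and the coordinator outputs an exact traversal. It then sets a guess $\rho$ to $\lambda$ times the least distance among those $k+1$ points. The guess will always satisfy $\rho/\lambda\le D_k$. Put

$$u_i=\frac{\beta^{2-i}\rho}{\beta-1},\qquad\text{so that}\qquad u_1=\frac{\rho}{\beta-1}+\rho,\quad u_{i-1}=\beta u_i,\quad u_L=\frac{\beta\rho}{\lambda}.$$

All parties know a set $S$ of at most $k$ points at pairwise distance more than $\rho$, and sequences $B_1,\dots,B_L$. Initially $S$ holds one point and $B_2,\dots,B_L$ are empty.

Block $B_1$ is determined by $S$. Run the exact furthest point algorithm on $S$ from its oldest point, for as long as the furthest distance exceeds $\rho/(\beta-1)$.

Each site stores its points, and checks every one of them, $p$, against these tests.

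- *Test 1:* $d(p,S)\le\rho$. This test is always active.
- *Test $i$, for $2\le i\le L$:* $d(p,B_1\cup\dots\cup B_i)\le u_i$. This test is active if $|B_1|+\dots+|B_i|\le k$.

When an arrival fails an active test, its site alerts the coordinator. The following *step* is then repeated until there are no failures.

Each site reports a point failing its earliest failed active test, if it has one. The coordinator broadcasts a report $(p,i)$ with least $i$. If $i=1$, then $p$ joins $S$ and $B_1$ is recomputed. Otherwise $p$ is appended to $B_i$. In both cases all later blocks are emptied. If $S$ reaches $k+1$ points, then $D_k>\rho$, so we multiply $\rho$ by $\lambda$ and reinitialize.

The list $T=B_1B_2\cdots B_L$ never has more than $k+1$ points. The output is $T_k$.

**Theorem 3.** *For every $\beta>1$, Block-FP solves the tracking problem with $O(m(k+1)^L(1+\log_\lambda\Delta))$ messages.*

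*Proof.* Suppose that no active test fails. If a point of $B_1$ is picked at distance $\delta>\rho/(\beta-1)$, the radius just before it is at most $\delta+\rho<\beta\delta$, by Test 1. After $B_1$, the radius is at most $u_1$.

Now take a point of $B_i$ with $i\ge2$. Its predecessors have not changed since it was appended, so it is at distance more than $u_i$ from them. Test $i-1$ is active, so the radius just before it is at most $u_{i-1}=\beta u_i$. Hence $T$ is a $\beta$-traversal.

If $|T|=k+1$, then $T_k$ is valid by Lemma 1. Otherwise Test $L$ is active, and $r(T)\le u_L=\beta\rho/\lambda\le\beta D_k$.

For a fixed guess, each step increases $(|S|,|B_2|,\dots,|B_L|)$ lexicographically, so there are at most $(k+1)^L$ steps. Each costs $O(m)$ messages, including its share of the alerts and final polls. Finally, $\rho/\lambda$ always lies between the smallest and largest distance, so there are at most $1+\log_\lambda\Delta$ guesses. □

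For $\beta>2$ we have $L=1$, and only $S$ is needed. This is the second approach of Section 1. Global-PG [4] supplies $S$ while storing $O(k\log\Delta)$ points per site, given bounds on the range of distances.

### 4.2 Lower Bounds on Communication

**Theorem 4.** *Fix $\beta>1$, and let $k$ and $\Delta$ be sufficiently large. Any protocol whose output is valid with probability at least $2/3$ at each fixed time sends $\Omega(mk^e\log\Delta)$ messages in expectation on some input, where we may take:*

*(a) $e=L$, for any integer $L\ge3$ with $\beta^{L-2}(\beta-1)<1$;*

*(b) $e=1+\frac1{2j-1}$, for any integer $j\ge1$ with $\beta(\beta-1)^{j+1}<1$;*

*(c) $e=1$ in every case.*

*Proof.* For (a) and (b), take the gadget of Theorem 1 or Theorem 2 with $q$ or $N$ a suitable constant fraction of $k$. It has $\Omega(k^e)$ forced vertices.

Present $\lfloor\log_{\gamma H}\Delta\rfloor$ stages, where stage $t$ is the doubled gadget scaled by $(\gamma H)^{t-1}$. At the scale of a stage, all earlier stages together have diameter at most 1, and they serve as its background. The spread is at most $\Delta$.

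Give the two copies of each vertex to site 1, then to site 2, and so on up to site $m$. Fix a forced vertex, the period in which it is distributed, and a site $i$. Consider a second input that is identical before this period, then gives the pair to site $i$ alone, and stops. Use the same random bits on both inputs.

Suppose that site $i$ neither sends nor receives a message during the period on the first input. Then it stays silent on the second, so on that input the output does not change when the pair arrives. No output is valid both before and after the pair arrives, so this event has probability at most $2/3$.

Each site therefore takes part in a message with probability at least $1/3$. A message involves at most two sites, so the period costs at least $m/6$ messages in expectation. Summing over periods proves (a) and (b).

For (c), let each stage consist of $k-1$ points at distance $2\beta$ from each other and from the background. Each must be chosen on arrival, and the same argument applies. □

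Let $\theta$ be a non-integer. If $\theta>1$, part (a) applies with $L=\lfloor\theta\rfloor+2$. If $\frac12<\theta<1$, part (b) applies with $j=1$. If $\beta>2$, part (c) applies. In all three cases Theorem 3 is tight. Part (b) applies, for some $j$, to every $\beta<2$.

### 4.3 A Lower Bound on Space

Block-FP has its sites store their input. Below 2 this cannot be avoided, even with one site. The proof hides one point among many indistinguishable ones, a standard device in streaming lower bounds (see [8]).

**Theorem 5.** *Fix $\beta<2$, and let $k$ be at least a suitable constant. A one-pass point-storing algorithm that outputs a valid $\beta$-traversal with probability at least $2/3$ must store $\Omega(n)$ of its $n$ input points, even when $\Delta<4$.*

*Proof.* Take $\gamma$ and $E_0,\dots,E_J$ as in Section 3.3, with $H=\gamma$ and $k\ge2J+3$. The inner vertices form a unit clique of size $M$, and they arrive first. One of them, $z$, is picked uniformly at random. The others form a single batch $V_a$, whose chain arrives last. The proof of Lemma 3 applies unchanged, with $z$ the only neighbor of $a$.

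Suppose that a valid final traversal omits $z$ in the main copy. The only other points at distance less than $\gamma$ from $z$ are those of $V_a$, so one of them is chosen. Let $l$ be the depth just before the first such choice. The radius is then at least $\gamma$, and it is less than $\gamma E_l$ by Lemma 3(i). So $l<J$, and Lemma 3(ii) gives a contradiction.

The output must therefore contain a copy of $z$. But the distances among inner points do not depend on $z$. An algorithm that holds $s$ points when the chains begin holds a copy of $z$ with probability at most $s/M$. So $s\ge2M/3$, while $n=2M+2J$. □

### 4.4 Summary of the Bounds

The table gives the exponent $e$ in the communication cost $mk^e\log\Delta$, and the space for point-storing algorithms. The decimal endpoints are rounded values of $\beta$ at $\theta=\frac12,1,2,3$.

| Accuracy | Lower bound on $e$ | Upper bound on $e$ | Points stored |
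|---|---|---|---|
| $\beta>2$ | 1 | 1 | $O(k\log\Delta)$ |
| $\beta=2$ | 1 | 2 | open |
| $1.755\le\beta<2$ | $1+\frac1{2\lfloor1/\theta\rfloor-1}$ | 2 | $\Theta(n)$ |
| $1.618<\beta<1.755$ | 2 | 2 | $\Theta(n)$ |
| $1.466<\beta<1.618$ | 3 | 3 | $\Theta(n)$ |
| $1.380<\beta<1.466$ | 4 | 4 | $\Theta(n)$ |
| any non-integer $\theta>\frac12$ | $\lfloor\theta\rfloor+2$ | $\lfloor\theta\rfloor+2$ | $\Theta(n)$ |
| integer $\theta\ge1$ | $\theta+1$ | $\theta+2$ | $\Theta(n)$ |

For example, at $\beta=1.1$ the optimal cost is $\Theta(mk^{26}\log\Delta)$. A single clustering with the same guarantee of $2.2$ costs $O(mk\log\Delta)$ [4].

## 5 Extensions

### 5.1 Traversals of Fixed Length

One may insist on exactly $\min(k+1,|P|)$ points, so that the list certifies its own quality. Such a traversal is valid by Lemma 1, so all our lower bounds apply.

For an upper bound, run Block-FP with $L'$ blocks, where $L'$ is the least positive integer such that $\lambda=\beta^{L'-1}(\beta-1)/2$ exceeds 1. If $|T|\le k$, the radius is now at most $u_{L'}=\beta\rho/(2\lambda)$.

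The coordinator knows $k+1$ points at pairwise distance at least $\rho/\lambda$, namely those that justified the current guess. Given any $k$ or fewer centers, one of these points is at distance at least $\rho/(2\lambda)$ from all of them, so it is a legal next choice. The coordinator can thus complete $T$ without communication.

Since $L'\le L+\lceil\log_\beta2\rceil$, the optimal exponent for $\beta=1+\varepsilon$ is again $(1+o(1))\frac1\varepsilon\ln\frac1\varepsilon$ as $\varepsilon\to0$.

### 5.2 Two Numbers of Clusters

The lower bounds so far use the greedy rule, but nesting alone already has a price. For $k'<k$, a *$\beta$-nested pair* consists of sets $C'\subseteq C\subseteq P$, of sizes at most $k'$ and $k$, with $r(C')\le\beta D_{k'}$ and $r(C)\le\beta D_k$. Offline, $\beta=1$ is achievable by Lemma 1. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 6.** *If $\beta>\varphi$ and the range of distances is known, a $\beta$-nested pair can be found in one pass storing $O(k\log\Delta)$ points. If $\beta<\varphi$, a one-pass point-storing algorithm with error probability at most $1/20$ must store $\Omega(n)$ points, already for $k'=4$ and $k=11$.*

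*Proof.* Let $\mu=\beta/\varphi>1$. Parallel guessing [4] gives sets $S$ and $S'$, of sizes at most $k$ and $k'$, with known radius bounds $\rho\le\mu D_k$ and $\rho'\le\mu D_{k'}$. If $\rho'\le\varphi\rho$, output $C=C'=S'$. Otherwise output $C=S$, and let $C'$ be the first $k'$ points of its exact traversal. Then

$$r(C')\le D_{k'}+\rho\le\mu(1+1/\varphi)D_{k'}=\beta D_{k'}.$$

For the lower bound, take two groups at distance 3 from each other, each with five *rows*. A row is a unit clique made of $M\ge2$ early points and one late point. Within a group, join early points of different rows by edges of length $\varphi$, and do the same for late points. Delete the edge between one uniformly random early point $z$ and the late point of its row. Use shortest path distances within each group. All early points arrive first. We have $D_{11}\le1$ and $D_4\le\varphi$.

A correct $C'$ has radius less than $\varphi^2=\varphi+1$. It misses some row in each group, and the late point of that row is at distance $\varphi+1$ from the early points of the other rows. So $C'$ contains a late point from each group.

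A correct $C$ has radius less than $\varphi$, so it meets all ten rows. It has at most eleven points, so one of those two late points is the only center in its row. Call any row whose only center is its late point *exposed*. If the row of $z$ is exposed, then $d(z,C)\ge\varphi$ and the output is wrong.

Compare this run with the run in which no edge is deleted. They coincide unless $z$ is among the $s$ points held when the late points begin, which has probability at most $s/(10M)$. The output of the second run is independent of $z$. It either exposes no row, or exposes the row of $z$ with probability at least $1/10$. So the error probability is at least $1/10-s/(10M)$, which gives $s\ge M/2$. □

### 5.3 Rerunning the Exact Algorithm

Block-FP keeps old centers wherever it can, and this matters. Global-FP [4] recomputes an exact traversal when a new point is more than $1+\varepsilon/2$ times the last computed radius from all centers. Let $k=2$ and $\varepsilon<2$, and take points $o,v_t,w_t$ for $1\le t\le M$, with

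$$d(o,v_t)=10+t/M,\qquad d(o,w_t)=10,\qquad d(v_t,w_t)=2.$$

All other distances are 1. Fix $c_1=o$, and use the order $o,v_1,v_2,w_1,v_3,w_2,\dots,v_M,w_{M-1}$.

For $t\ge2$, the point $w_t$ arrives when the centers are $o,v_t$ and the radius is 1. It triggers a rerun, which returns $o,v_{t+1}$ with radius 1. So there are $\Omega(n)$ reruns although $\Delta\le11$.

## 6 Conclusions

On static data, the furthest point algorithm supplies its order at no extra cost. On distributed streams the order is far more expensive than the clustering. For non-integer $\theta>\frac12$ it costs $\Theta(mk^{\lfloor\theta\rfloor+2}\log\Delta)$ messages, and for every $\beta<2$ it needs a linear number of stored points.

We have not determined the exponent at integer $\theta$, or for $\beta$ between $1.755$ and $2$, where our lower bound comes from graphs without short cycles. Our hard inputs are general metrics, and the Euclidean exponents may be smaller. It also remains open what it costs to track nested solutions for all $j\le k$ when the greedy rule is dropped.
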